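\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bC}{\boldsymbol{\mathcal{C}}}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\bQ}{\boldsymbol{\mathcal{Q}}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
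\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxb}{\overline{\bx}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bvp}{\boldsymbol{\varphi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\sigs}{\overline{\sigma}_s^2}
\newcommand{\sigc}{\overline{\sigma}_c^2}

\begin{document}
\title{A short proof of mean-square stability for decentralized learning with differential error feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that learn over a network can save bandwidth by compressing the changes in their estimates and carrying the compression error forward. Nassif, Vlaski, Carpentiero, Matta, and Sayed combined these two devices in the DEF-ATC diffusion strategy. Their main theorem bounds its steady-state mean-square error by $\kappa\mu$ plus a multiple of the absolute compression noise, where $\mu$ is the step-size and $\kappa$ does not depend on the compression. In this work, we derive this bound from \emph{one deterministic contraction inequality and two scalar recursions}. The assumptions on the risks, the gradient noise, and the combination matrix are unchanged, and $\kappa$ improves. The original statement needs two corrections: its equalities hold only as upper bounds, and its conditions on the damping parameter $\zeta$ admit divergent instances. We show that those conditions suffice for every $\zeta\geq 1/2$, and that counterexamples exist for every $\zeta<1/2$. Our proof uses a single condition, which can be met for every relative compression noise level below one and is sharp for symmetric combination matrices.
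\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, error feedback, differential quantization, subspace constraints, mean-square stability, cocoercivity.
\end{IEEEkeywords}

\section{Introduction}

In decentralized learning, each agent alternates between a stochastic gradient step on its own data and an exchange of estimates with its neighbors~\cite{sayed,subspace}. For large models the exchange is the expensive part, so the messages are compressed. One then needs to know whether the network remains stable, and how much accuracy it loses.

Two techniques limit the loss. Under \emph{differential quantization}, an agent transmits only a correction to a copy of its estimate that its neighbors already hold. This technique is analyzed in~\cite{choco,actc} for consensus problems and in~\cite{quant} for subspace constraints. Under \emph{error feedback}, whatever the compressor discards is added to the next message~\cite{stich,karimireddy}. Tight guarantees for error feedback are given in~\cite{tight} for a single agent, and the study is continued in~\cite{tight2} for agents attached to a server.

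The DEF-ATC strategy of Nassif \emph{et al.}~\cite{def} uses both techniques.\footnote{All statements about~\cite{def} refer to the arXiv version of June 2024. We have not examined the journal version.} Its stability theorem allows non-symmetric block combination matrices, unbounded gradients, and biased compressors with both relative and absolute noise. We know of no proof in this generality other than the one in~\cite[Appendix~B]{def}. The closest later work that we know is by Alghunaim and Yuan~\cite{ced}, who obtain finite-time rates for exact diffusion with a similar compression step. Their analysis assumes symmetric weights and no absolute noise.

In this work, we give a shorter proof. When the gradients are switched off, DEF-ATC is ordinary error feedback applied to the operator $I-\cA$, where $\cA$ is the combination matrix. In a suitable norm this operator is cocoercive, and expanding one square shows that the network disagreement and the stored compression error contract \emph{jointly}. The gradients then enter as a perturbation of size $\mu$, whose structure we never need to examine outside the constraint subspace. Table~\ref{tab} compares the two proofs.

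Several ingredients are borrowed. Adding the stored error to the iterate is the usual device for error feedback~\cite{stich,karimireddy}, and is also used in~\cite{def}. The recursion inside the constraint subspace follows~\cite{sayed,subspace}. Analyzing the compressed averaging scheme by itself, and adding the gradients afterwards, is the plan of~\cite{choco}. The cocoercivity of $I-\cA$ for nonexpansive $\cA$ is classical~\cite{bc}. A quadratic Lyapunov function of the same shape as ours, and the ratio $(1-\beta)/(1+\beta)$ in~\eqref{eq:euclid} below, occur in the single-agent analysis of~\cite{tight}. What we add is Lemma~\ref{lem}, which holds for any admissible $\cA$, and the reduction of the theorem to it.

\begin{table}[t]
\caption{Structure of the two stability proofs.}
\label{tab}
\centering
\begin{tabular}{||l||c|c||}
\hline\hline
 & Proof in~\cite{def} & This work\\
\hline\hline
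Coordinates & Jordan basis of $\cA$ & Orthogonal projection\\ \hline
Hessian terms & Four blocks, tracked separately & One block and a norm bound\\ \hline
Compressor input & Two further moment estimates & Part of the contraction\\ \hline
Coupled recursions & Three, with twelve coefficients & Two\\ \hline
Closing step & Stability and inverse of a $3\times3$ matrix & Add the two recursions\\ \hline
No relative noise & Separate argument & Same argument\\
\hline\hline
\end{tabular}
\end{table}

\noindent\textbf{Notation:} Boldface letters are random. The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, and $\rho(\cdot)$ for the spectral radius. Dropping the agent index means stacking over the network, as in $\bw_i=\col\{\bw_{k,i}\}_{k=1}^K$. The letter $C$ denotes a finite constant that may change from one occurrence to the next. It never depends on the time $i$, the step-size $\mu$, or the absolute compression noise.

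\section{Problem setup}

This section recalls the setting of~\cite{def} and introduces the two network constants that appear in our stability condition.

\subsection{Optimization under subspace constraints}

Each of $K$ agents has a risk $J_k:\R^{M_k}\to\R$, which it accesses through a stochastic gradient $\widehat{\nabla J_k}$. Let $M=\sum_kM_k$, and let $\cU$ be an $M\times P$ matrix with orthonormal columns, where $P<M$. The network seeks
\begin{equation}
\label{eq:problem}
w^o=\col\{w_k^o\}_{k=1}^K=\arg\min_{w\in\operatorname{Range}(\cU)}\ \sum_{k=1}^KJ_k(w_k).
\end{equation}
Consensus optimization is the case in which the subspace is $\{w:w_1=\dots=w_K\}$.

\subsection{Combination matrix}

The matrix $\cA=[A_{k\ell}]$ has $A_{k\ell}=0$ unless $\ell$ lies in the neighborhood $\cN_k$ of agent $k$, and it satisfies
\begin{equation}
\label{eq:A}
\cA\,\cU=\cU,\qquad \cU^\top\cA=\cU^\top,\qquad \rho(\cA-\cU\cU^\top)<1.
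\end{equation}
Put $\cL=I-\cA$, $\Pi=I-\cU\cU^\top$, and $\cY=\operatorname{Range}(\Pi)$. Then $\cL=\Pi\cL=\cL\Pi$, and $\cA$ maps $\cY$ into itself with spectral radius less than one.

\begin{definition}\textbf{\emph{(Adapted norm).}}
An inner-product norm $\|\cdot\|_*$ on $\cY$ is adapted to $\cA$, with distortion $v\geq1$, if
\begin{equation}
\label{eq:adapted}
\|\cA y\|_*<\|y\|_*\leq\|y\|\leq v\|y\|_*\qquad\text{for all nonzero }y\in\cY.
\end{equation}
\end{definition}

Such a norm always exists: take $\|y\|_*^2$ to be a small multiple of $\sum_{n\geq0}\|\cA^ny\|^2$. We fix any adapted norm. For nonzero $y\in\cY$ we have $2\langle y,\cL y\rangle_*-\|\cL y\|_*^2=\|y\|_*^2-\|\cA y\|_*^2>0$. By compactness of the unit sphere, the least constant $m$ in the \emph{cocoercivity} inequality
\begin{equation}
\label{eq:coco}
\|\cL y\|_*^2\leq m\,\langle y,\cL y\rangle_*,\qquad y\in\cY,
\end{equation}
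therefore lies in $(0,2)$. If $\|\cA-\cU\cU^\top\|<1$, the Euclidean norm is adapted, with $v=1$. This includes all symmetric $\cA$, for which $m$ is then the largest eigenvalue of $\cL$.

\subsection{Compression operator}

\begin{definition}\textbf{\emph{(Bounded distortion~\cite{def}).}}
A possibly random map $\bC$ has bounded distortion, with relative noise $\beta_c^2$ and absolute noise $\sigma_c^2$, if $\E\|x-\bC(x)\|^2\leq\beta_c^2\|x\|^2+\sigma_c^2$ for every input $x$.
\end{definition}

The map may be biased or deterministic.

\subsection{Contributions: A shorter proof and a corrected stability condition}

\begin{itemize}
\item \emph{The proof.} Theorem~\ref{thm} gives all the bounds of~\cite[Theorem~1]{def}, with a smaller leading constant and a smaller remainder. Its proof consists of Sec.~\ref{sec:rec} and Appendices~\ref{app:lem} and~\ref{app:mse}. It invokes no result from~\cite{def} or its predecessors.
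\item \emph{The statement.} Read literally, \cite[Theorem~1]{def} is false, so some change to it is unavoidable. Corollary~\ref{cor} proves its bounds under its own hypotheses whenever the damping parameter is at least $1/2$ or all $\beta_{c,k}$ are at most $1/2$. In the remaining range, Sec.~\ref{sec:ex} gives counterexamples, and condition~\eqref{eq:cond} takes the place of the original conditions.
\item \emph{The bit rate.} The bounded bit rate of~\cite[Theorem~2]{def} follows from the same estimates.
\end{itemize}

\section{Decentralized algorithmic framework}

The DEF-ATC strategy~\cite{def} has a step-size $\mu>0$, a damping parameter $\zeta\in(0,1]$, and a mixing parameter $\gamma\in(0,1]$. From $\bw_{k,0}=\bphi_{k,0}=\bz_{k,0}=0$, agent $k$ computes
\begin{subequations}
\label{eq:alg}
\begin{align}
\bpsi_{k,i}&=\bw_{k,i-1}-\frac{\mu}{\zeta}\widehat{\nabla J_k}(\bw_{k,i-1}),\label{eq:a1}\\
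\bchi_{k,i}&=\bpsi_{k,i}-\bphi_{k,i-1}+\bz_{k,i-1},\label{eq:a2}\\
\bphi_{k,i}&=\bphi_{k,i-1}+\zeta\,\bC_k(\bchi_{k,i}),\qquad \bz_{k,i}=\bchi_{k,i}-\bC_k(\bchi_{k,i}),\label{eq:a3}\\
\bw_{k,i}&=(1-\gamma)\bphi_{k,i}+\gamma\sum_{\ell\in\cN_k}A_{k\ell}\bphi_{\ell,i}.\label{eq:a4}
\end{align}
\end{subequations}
Both updates in~\eqref{eq:a3} use the same realization of $\bC_k(\bchi_{k,i})$, which is the only quantity transmitted. The neighbors use it to update their copies of $\bphi_{k,i}$, while the error $\bz_{k,i}$ stays with agent $k$.

\section{Mean-square-error and bit rate stability analysis}

\subsection{Modeling assumptions}

The following three assumptions are those of~\cite{def}.

\begin{assumption}\textbf{\emph{(Risks).}}
\label{as:risk}
Each $J_k$ is convex and twice differentiable, with bounded Hessian. There are constants $0<\lambda_{\min}\leq\lambda_{\max}$ such that, for all $w_1,\dots,w_K$,
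\[
\lambda_{\min}I_P\leq\cU^\top\diag\{\nabla^2J_k(w_k)\}_{k=1}^K\,\cU\leq\lambda_{\max}I_P.
\]
\end{assumption}

\begin{assumption}\textbf{\emph{(Gradient noise).}}
\label{as:noise}
Conditionally on $\{\bphi_{i-1},\bz_{i-1}\}$, the noise $\bs_{k,i}=\nabla J_k(\bw_{k,i-1})-\widehat{\nabla J_k}(\bw_{k,i-1})$ has mean zero and second moment at most $\beta_{s,k}^2\|w_k^o-\bw_{k,i-1}\|^2+\sigma_{s,k}^2$.
\end{assumption}

\begin{assumption}\textbf{\emph{(Compression operators).}}
\label{as:comp}
The operator $\bC_k$ has bounded distortion with parameters $\beta_{c,k}^2$ and $\sigma_{c,k}^2$. The law of its output depends on the past only through its input $\bchi_{k,i}$.
\end{assumption}

We write $\beta=\max_k\beta_{c,k}$, $\sigs=\sum_k\sigma_{s,k}^2$, and $\sigc=\sum_k\sigma_{c,k}^2$. The parameters $\beta,\gamma,\zeta$ stay fixed as $\mu$ varies.

\subsection{Network error vector recursion}
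\label{sec:rec}

Let $\bg_i=\col\{\widehat{\nabla J_k}(\bw_{k,i-1})\}_{k=1}^K$, and define
\begin{equation}
\be_i=\zeta\col\{\bz_{k,i}\}_{k=1}^K,\qquad \bx_i=\bphi_i+\be_i-w^o,\qquad \bu_i=\gamma\zeta\cL\bphi_i.
\end{equation}
Up to sign, $\bx_i$ is the error vector denoted by $\widetilde{\bphi}{}_i^z$ in~\cite{def}. Step~\eqref{eq:a4} reads $\bw_i=\bphi_i-\bu_i/\zeta$, and step~\eqref{eq:a3} gives $\bphi_i+\be_i=\bphi_{i-1}+\zeta\bchi_i$. With~\eqref{eq:a1} and~\eqref{eq:a2}, we obtain
\begin{equation}
\label{eq:rec}
\boxed{\ \zeta\bchi_i=\be_{i-1}-\bu_{i-1}-\mu\bg_i,\qquad \bx_i=\bx_{i-1}-\bu_{i-1}-\mu\bg_i.\ }
\end{equation}
Split $\bx_i=\cU\bxb_i+\by_i$, where $\bxb_i=\cU^\top\bx_i$ and $\by_i=\Pi\bx_i$. Since $\cL\,\cU=0$ and $\cL w^o=0$,
\begin{equation}
\label{eq:ud}
\bu_i=\gamma\zeta\cL(\by_i-\be_i),\qquad \bw_i-w^o=\cU\bxb_i+\bd_i,\quad\text{where }\bd_i=(I-\gamma\cL)(\by_i-\be_i).
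\end{equation}
Now define a linear map on $\cY\times\R^M$ by
\begin{equation}
\label{eq:T}
\cT(y,e)=\big(y-u,\ \beta(e-u)\big),\qquad\text{where }u=\gamma\zeta\cL(y-e).
\end{equation}
Because $\bu_{i-1}\in\cY$, recursion~\eqref{eq:rec} yields
\begin{align}
(\by_i,\ \beta\zeta\bchi_i)&=\cT(\by_{i-1},\be_{i-1})-\mu\,(\Pi\bg_i,\ \beta\bg_i),\label{eq:fast}\\
\bxb_i&=\bxb_{i-1}-\mu\,\cU^\top\bg_i.\label{eq:slow}
\end{align}
The compressors enter the analysis only through the following consequence of Assumption~\ref{as:comp}:
\begin{equation}
\label{eq:comp}
\E\|\be_i\|^2\leq\E\|\beta\zeta\bchi_i\|^2+\sigc.
\end{equation}
In mean square, and at an additive cost of order $\sigc$, we may thus replace the left side of~\eqref{eq:fast} by $(\by_i,\be_i)$.

\subsection{Mean-square-error stability}

\begin{lemma}\textbf{\emph{(Joint contraction).}}
\label{lem}
Let $\tau=\gamma\zeta m\in(0,2)$, and suppose that
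\begin{equation}
\label{eq:cond}
\beta G<1,\qquad\text{where }G=1+\frac{2v\tau}{2-\tau}.
\end{equation}
Then $\cT$ has operator norm less than one with respect to the norm $\|(y,e)\|_\diamond^2=v\|y\|_*^2+G\|e\|^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\begin{theorem}\textbf{\emph{(Mean-square-error stability).}}
\label{thm}
Let Assumptions~\ref{as:risk}--\ref{as:comp} and conditions~\eqref{eq:A} and~\eqref{eq:cond} hold, and fix any $\kappa>\sigs/(2\lambda_{\min})$. There are constants $\mu_0>0$ and $C$, independent of $\sigc$, such that for $0<\mu\leq\mu_0$ the sequences $\E\|\bx_i\|^2$ and $\E\|w^o-\bw_i\|^2$ are bounded, and
\begin{equation}
\label{eq:main}
\limsup_{i\to\infty}\E\|\bx_i\|^2\leq\kappa\mu+C\sigc,\qquad
\limsup_{i\to\infty}\E\|w^o-\bw_i\|^2\leq\kappa\mu+C\sigc.
\end{equation}
In particular, if $\sigc=O(\mu^{1+\varepsilon})$ with $\varepsilon\in(0,1]$, both bounds are $\kappa\mu+O(\mu^{1+\varepsilon})$, and every agent $k$ satisfies
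\begin{equation}
\label{eq:limit}
\limsup_{\mu\to0}\ \limsup_{i\to\infty}\ \frac1\mu\,\E\|w_k^o-\bw_{k,i}\|^2\leq\frac{\sigs}{2\lambda_{\min}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mse}.
\end{proof}

When $\beta=0$, condition~\eqref{eq:cond} holds for all $\gamma,\zeta\in(0,1]$. For any $\beta<1$, it holds once $\gamma\zeta$ is small enough. When $v=1$, it reads
\begin{equation}
\label{eq:euclid}
\gamma\zeta m<2\,\frac{1-\beta}{1+\beta}.
\end{equation}
In that case $\gamma\zeta\leq(1-\beta)/(1+\beta)$ suffices, whatever the spectral gap of $\cA$. The gap still affects $\mu_0$ and $C$, which, as in~\cite[Theorem~1]{def}, are left unspecified.

\subsection{Recovering the original statement}
\label{sec:orig}

The hypotheses of~\cite[Theorem~1]{def} are phrased through a Jordan decomposition $\cA=\cV_\epsilon\diag\{I_P,\cJ_\epsilon\}\cV_\epsilon^{-1}$, which we need only for this comparison. The first $P$ rows of $\cV_\epsilon^{-1}$ form $\cU^\top$, and the nonzero superdiagonal entries of $\cJ_\epsilon$ equal a small $\epsilon>0$. Put $v_1=\|\cV_\epsilon^{-1}\|$, $v_2=\|\cV_\epsilon\|$, and
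\[
r=\rho(\cJ_\epsilon)+\epsilon<1,\qquad \nu=\rho(I-\cJ_\epsilon)+\epsilon,\qquad t=\frac{\gamma\zeta\nu^2}{1-r}.
\]
Besides~\eqref{eq:A} and Assumptions~\ref{as:risk}--\ref{as:comp}, that theorem requires $\gamma=\zeta=1$ if $\beta=0$, and otherwise
\begin{equation}
\label{eq:old}
4(\beta v_1v_2)^2\,t<1,\qquad t+\zeta^2(\beta v_1v_2)^2\Big(1+\big(1+\gamma(1-r)\big)^2\Big)<\frac12.
\end{equation}
Its leading constant is $\kappa^\circ=v_1^2v_2^2\sigs/\sigma_{11}>0$. Here $\sigma_{11}$ is a constant for which the norm in~\eqref{eq:hess} below is at most $1-\mu\sigma_{11}$. Assumption~\ref{as:risk} provides $\sigma_{11}=\lambda_{\min}$. Our proof uses $\lambda_{\min}$ only through~\eqref{eq:hess}, so Theorem~\ref{thm} also holds with any other valid $\sigma_{11}$ in its place.

The theorem has four conclusions. The first is the steady-state value $\kappa^\circ\mu+\sigc O(1)$ for $\E\|\bx_i\|^2$. For $\sigma_{c,k}^2\propto\mu^{1+\varepsilon}$, the others are $\kappa^\circ\mu+O(\mu^{1+\varepsilon})$ for $\E\|\bx_i\|^2$, $\kappa^\circ\mu+O(\mu^{1+\varepsilon/2})$ for $\E\|w^o-\bw_i\|^2$, and $\kappa^\circ$ for the limit in~\eqref{eq:limit}. They are written as equalities, although the argument in~\cite{def} only estimates from above. They must be read as upper bounds, since $v_1v_2\geq1$ and~\eqref{eq:limit} shows that the limit is at most $\kappa^\circ/2$.

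\begin{corollary}\textbf{\emph{(Stability under the original conditions).}}
\label{cor}
Let the hypotheses of~\cite[Theorem~1]{def} hold, with $\zeta\geq1/2$ or $\beta\leq1/2$. Then~\eqref{eq:cond} holds for some adapted norm. Hence all four upper bounds follow from Theorem~\ref{thm} with $\kappa=\kappa^\circ$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Example~\ref{ex:fail} shows that the threshold $\zeta\geq1/2$ cannot be lowered.

\noindent\textbf{Remark 1 (Origin of the discrepancy):} When the distortion bounds are summed over the agents in~\cite[Appendix~B]{def}, the vector $\col\{\bz_{k,i-1}\}$ in the compressor input is replaced by $\zeta\col\{\bz_{k,i-1}\}$. The two agree when $\zeta=1$, a case covered by Corollary~\ref{cor}. If the missing factor is restored in that argument, the second condition in~\eqref{eq:old} becomes
\[
t+(\beta v_1v_2)^2\big(1+\|I+\gamma\zeta(I-\cJ_\epsilon)\|^2\big)<\tfrac12.
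\]
This implies $(\beta v_1v_2)^2<1-2t$, and hence~\eqref{eq:cond} by Appendix~\ref{app:cor}. Theorem~\ref{thm} therefore contains the statement repaired in this way, for every $\zeta$.\hfill$\blacksquare$

\subsection{Bit rate stability}

Let $\bQ_k$ be the probabilistic ANQ quantizer on $\R^{M_k}$ with parameters $\omega,\eta_k>0$. We use the following facts about it~\cite{anq}, \cite[Sec.~II]{quant}. It is unbiased, and has bounded distortion with parameters $2\omega^2$ and $2M_k\eta_k^2$. It represents an entry $x_j$ by an integer $\bn_j$ with
\begin{equation}
\label{eq:index}
|\bn_j|\leq1+\frac{\ln(1+\omega|x_j|/\eta_k)}{2\ln(\omega+\sqrt{1+\omega^2})},
\end{equation}
at a cost of $\log_2(3)\,(1+\lceil\log_2(|\bn_j|+1)\rceil)$ bits. The top-$c_k$ quantizer of~\cite{def} is $\bC_k(x)=\alpha\bQ_k(\cS_k(x))$, where $\alpha=1/(1+2\omega^2)$ and $\cS_k$ sets to zero all but the $c_k\geq1$ entries of largest magnitude.

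\begin{theorem}\textbf{\emph{(Bit rate stability).}}
\label{thm:rate}
The top-$c_k$ quantizer has bounded distortion with $\beta_{c,k}^2=1-\alpha c_k/M_k$ and $\sigma_{c,k}^2=2\alpha^2M_k\eta_k^2$. Suppose that all agents use it in the setting of Theorem~\ref{thm}, with $\omega$ fixed and $\eta_k\propto\mu^{(1+\varepsilon)/2}$ for some $\varepsilon\in(0,1]$. Then the expected number $R_{k,i}$ of bits sent by agent $k$ at time $i$ satisfies $\limsup_{i\to\infty}R_{k,i}=O(1)$ as $\mu\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

Two exactly solvable instances show that condition~\eqref{eq:cond} is sharp and that~\eqref{eq:old} is insufficient.

\begin{example}\textbf{(Sharpness for symmetric matrices).}
\label{ex:sharp}
Let $\cA$ be any symmetric matrix satisfying~\eqref{eq:A}, let $m$ be the largest eigenvalue of $\cL$, and suppose that~\eqref{eq:euclid} holds with the strict inequality reversed. Take $J_k(w_k)=\frac12\|w_k\|^2$, independent standard Gaussian gradient noise, and $\bC_k(x)=(1+\beta)x$. All three assumptions hold, with $\sigc=0$.

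Here $\bphi_i-\bphi_{i-1}=(1+\beta)\zeta\bchi_i$ and $\be_i=-\beta\zeta\bchi_i$. Let $\bvp_i$ and $\boldsymbol{\xi}_i$ be the coordinates of $\bphi_i$ and $\bs_i$ along a unit eigenvector of $\cL$ for the eigenvalue $m$. With $p=\gamma\zeta m+\mu(1-\gamma m)$ and $\bvp_0=\bvp_{-1}=0$, recursion~\eqref{eq:rec} gives
\begin{equation}
\bvp_i=\big(1-\beta-(1+\beta)p\big)\bvp_{i-1}+\beta\bvp_{i-2}+(1+\beta)\mu\boldsymbol{\xi}_i.
\end{equation}
The monic characteristic polynomial takes the value $2(1-\beta)-(1+\beta)p$ at $-1$. This value is negative for all small $\mu$, so there is a root below $-1$ and $\E\bvp_i^2\to\infty$. The corresponding coordinate of $\bx_i-\bx_{i-1}$ is $-p\bvp_{i-1}+\mu\boldsymbol{\xi}_i$, so $\E\|\bx_i\|^2$ is unbounded. That of $\bw_i$ is $(1-\gamma m)\bvp_i$, so $\E\|\bw_i\|^2\to\infty$ as well unless $\gamma m=1$. Thus, apart from the case of equality, \eqref{eq:euclid} describes exactly the parameters for which~\eqref{eq:main} can be guaranteed with a symmetric $\cA$.\hfill$\blacksquare$
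\end{example}

\begin{example}\textbf{(Failure of the original conditions for every $\zeta<1/2$).}
\label{ex:fail}
Take two scalar agents with
\[
\cU=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix},\qquad
\cA=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad\epsilon=0.01.
\]
Then $v_1=v_2=1$, $r=\nu=0.51$, and $m=1/2$. Fix $\zeta<1/2$. For $\beta=1$, the left sides in~\eqref{eq:old} tend to $0$ and $2\zeta^2<1/2$ as $\gamma\to0$. So there is a $\gamma>0$ for which~\eqref{eq:old} holds for all $\beta\leq1$. This admits the operator $\bC_k\equiv0$, under which the estimates never move. It also admits values $\beta<1$ so close to one that Example~\ref{ex:sharp} applies, and then $\E\|w^o-\bw_i\|^2\to\infty$ for all small $\mu$.

A numerical instance is $\gamma=1$, $\zeta=1/4$, $\beta=0.9$. The left sides in~\eqref{eq:old} are about $0.43$ and $0.30$, whereas $\gamma\zeta m=1/8$ exceeds $2(1-\beta)/(1+\beta)=2/19$.\hfill$\blacksquare$
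\end{example}

\section{Conclusion}

The mean-square stability of DEF-ATC reduces to the contraction of one linear map, which acts on the disagreement and the stored compression error. Cocoercivity of $I-\cA$ gives this contraction, and the usual stochastic gradient recursion on the constraint subspace completes the proof. The argument also shows how the parameters must be chosen: in the worst case, $\gamma\zeta$ has to shrink in proportion to $1-\beta$.

\appendices

\section{Proof of Lemma~\ref{lem}}
\label{app:lem}

Put $h=2\tau/(2-\tau)$, so that $2/\tau-1=2/h$ and $G=1+vh$. Take $(y,e)\in\cY\times\R^M$, and let $u$ be as in~\eqref{eq:T}. Applying~\eqref{eq:coco} to $y-\Pi e$ and using $\|\Pi e\|_*\leq\|e\|$, we get
\[
\tfrac1\tau\|u\|_*^2\leq\langle y-\Pi e,u\rangle_*\leq\langle y,u\rangle_*+\|e\|\,\|u\|_*.
\]
Expanding the square therefore gives
\[
\|y-u\|_*^2\leq\|y\|_*^2-\tfrac2h\|u\|_*^2+2\|e\|\,\|u\|_*\leq\|y\|_*^2-\tfrac1h\|u\|_*^2+h\|e\|^2.
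\]
In terms of $D=\|e\|^2+\frac vh\|u\|_*^2$, this says that $v\|y-u\|_*^2\leq\|(y,e)\|_\diamond^2-D$. By the Cauchy--Schwarz inequality, we also have $\|e-u\|^2\leq(\|e\|+v\|u\|_*)^2\leq GD$. Hence
\begin{equation}
\|\cT(y,e)\|_\diamond^2\leq\|(y,e)\|_\diamond^2-(1-\beta^2G^2)\,D.
\end{equation}
If $D=0$, then $e=0$ and $\cA y=y$, so $y=0$ by~\eqref{eq:adapted}. Thus $\cT$ strictly shortens every nonzero vector, and in finite dimension its operator norm is less than one.\hfill$\square$

\section{Mean-square-error analysis}
\label{app:mse}

By Lemma~\ref{lem}, the operator norm of $\cT$ is at most some $q\in(0,1)$ that does not depend on $\mu$. Choose $\lambda\in(0,2\lambda_{\min})$ and $\delta>0$ with $(1+\delta)\sigs/\lambda<\kappa$. We track the two numbers
\[
a_i=\E\|\bxb_i\|^2,\qquad f_i=\E\|(\by_i,\be_i)\|_\diamond^2.
\]
They are finite at $i=0$, and the inequalities below show inductively that they stay finite. By~\eqref{eq:ud}, the mean squares of $\by_i$, $\be_i$, $\bu_i$, and $\bd_i$ are at most $Cf_i$.

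Let $b=\col\{\nabla J_k(w_k^o)\}$. Optimality in~\eqref{eq:problem} gives $\cU^\top b=0$. Let $\bH_i$ be the average of $\diag\{\nabla^2J_k\}$ over the segment from $w^o$ to $\bw_i$. Then
\begin{equation}
\label{eq:g}
\bg_i=b+\bH_{i-1}(\cU\bxb_{i-1}+\bd_{i-1})-\bs_i.
\end{equation}
Assumption~\ref{as:risk} gives $\|\bH_i\|\leq C$ and, for $\mu\leq1/\lambda_{\max}$,
\begin{equation}
\label{eq:hess}
\|I_P-\mu\,\cU^\top\bH_i\,\cU\|\leq1-\mu\lambda_{\min}.
\end{equation}
Assumption~\ref{as:noise}, together with~\eqref{eq:ud} and~\eqref{eq:g}, gives
\begin{equation}
\label{eq:moments}
\E\|\bs_i\|^2\leq\sigs+C(a_{i-1}+f_{i-1}),\qquad \E\|\bg_i\|^2\leq C(1+a_{i-1}+f_{i-1}).
\end{equation}

\emph{Recursion for $f_i$.} Apply the convexity bound $\|X+Y\|_\diamond^2\leq\|X\|_\diamond^2/q+\|Y\|_\diamond^2/(1-q)$ to~\eqref{eq:fast}. With~\eqref{eq:comp} and~\eqref{eq:moments}, this yields
\begin{equation}
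\label{eq:F}
f_i\leq qf_{i-1}+C\mu^2(1+a_{i-1}+f_{i-1})+G\sigc.
\end{equation}

\emph{Recursion for $a_i$.} Substituting~\eqref{eq:g} into~\eqref{eq:slow}, we find
\[
\bxb_i=(I_P-\mu\,\cU^\top\bH_{i-1}\cU)\bxb_{i-1}-\mu\,\cU^\top\bH_{i-1}\bd_{i-1}+\mu\,\cU^\top\bs_i.
\]
The first two terms are functions of $\{\bphi_{i-1},\bz_{i-1}\}$, so by Assumption~\ref{as:noise} they are orthogonal in mean square to the third. Using~\eqref{eq:hess}, \eqref{eq:moments}, and the Cauchy--Schwarz inequality, we obtain
\[
a_i\leq(1-2\mu\lambda_{\min})a_{i-1}+C\mu\sqrt{a_{i-1}f_{i-1}}+C\mu^2(a_{i-1}+f_{i-1})+\mu^2\sigs.
\]
The square-root term is at most $\frac12(2\lambda_{\min}-\lambda)\mu a_{i-1}+C\mu f_{i-1}$. Hence, for small $\mu$,
\begin{equation}
\label{eq:S}
a_i\leq(1-\lambda\mu)a_{i-1}+C\mu f_{i-1}+\mu^2\sigs.
\end{equation}

\emph{Steady state.} Add~\eqref{eq:F} and~\eqref{eq:S}. The resulting coefficients of $a_{i-1}$ and $f_{i-1}$ are at most $1-\lambda\mu+C\mu^2$ and $q+C\mu$, and both are at most $1-\lambda\mu/2$ for small $\mu$. So $a_i+f_i$ is bounded, and
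\begin{equation}
\label{eq:crude}
\mu\limsup_{i\to\infty}\,(a_i+f_i)\leq C(\mu^2+\sigc).
\end{equation}
Taking the limit superior first in~\eqref{eq:F} and then in~\eqref{eq:S} now gives
\begin{equation}
\label{eq:ss}
\limsup_{i\to\infty}f_i\leq C(\mu^2+\sigc),\qquad
\limsup_{i\to\infty}a_i\leq\frac{\sigs}{\lambda}\,\mu+C(\mu^2+\sigc).
\end{equation}
Both $\bx_i=\cU\bxb_i+\by_i$ and $\bw_i-w^o=\cU\bxb_i+\bd_i$ have mean square at most $(1+\delta)a_i+Cf_i$. Since $(1+\delta)\sigs\mu/\lambda+C\mu^2\leq\kappa\mu$ for small $\mu$, this proves~\eqref{eq:main}. None of the restrictions on $\mu$ involved $\sigc$. To obtain~\eqref{eq:limit}, divide by $\mu$, let $\mu\to0$, and then let $\kappa$ decrease to $\sigs/(2\lambda_{\min})$.\hfill$\square$

\section{Proof of Corollary~\ref{cor}}
\label{app:cor}

Condition~\eqref{eq:cond} is automatic if $\beta=0$, so assume~\eqref{eq:old}. On $\cY$, take $\|y\|_*=\|\cV_\epsilon^{-1}y\|/v_1$. If $\cV_\epsilon$ is complex, the associated inner product is the real part of the Hermitian one. Separating the diagonal from the superdiagonal shows that $\|\cJ_\epsilon\|\leq r$ and $\|I-\cJ_\epsilon\|\leq\nu$. The first $P$ entries of $\cV_\epsilon^{-1}y$ vanish for $y\in\cY$, so $\|\cA y\|_*\leq r\|y\|_*$ and $\|\cL y\|_*\leq\nu\|y\|_*$. The norm is thus adapted with $v=v_1v_2$, and
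\[
\langle y,\cL y\rangle_*\geq(1-r)\|y\|_*^2\geq\frac{1-r}{\nu^2}\,\|\cL y\|_*^2.
\]
It follows that $\tau\leq t<1/2$, and hence $\beta G\leq\beta+2\beta vt/(2-t)$.

If $\zeta\geq1/2$, the second condition in~\eqref{eq:old} gives $(\beta v)^2<1-2t$. This inequality implies $\beta v<1-t$, and since $v\geq1$,
\[
\beta G\leq\beta v\,\frac{2+t}{2-t}<\frac{2-t-t^2}{2-t}<1.
\]
If $\beta\leq1/2$, the first condition in~\eqref{eq:old} gives $2\beta vt<\sqrt t$, and so
\[
\beta G<\frac12+\frac{\sqrt t}{2-t}<\frac12+\frac{\sqrt2}{3}<1.
\]
In both cases~\eqref{eq:cond} holds.\hfill$\square$

\section{Bit rate stability}
\label{app:rate}

Since $\bQ_k$ is unbiased and $\alpha(1+2\omega^2)=1$,
\[
\E\|x-\bC_k(x)\|^2=\|x\|^2-2\alpha\|\cS_k(x)\|^2+\alpha^2\,\E\|\bQ_k(\cS_k(x))\|^2
\leq\|x\|^2-\alpha\|\cS_k(x)\|^2+2\alpha^2M_k\eta_k^2.
\]
The bound $\|\cS_k(x)\|^2\geq(c_k/M_k)\|x\|^2$ gives the stated parameters, so $\sigc=O(\mu^{1+\varepsilon})$. By~\eqref{eq:rec} and~\eqref{eq:moments},
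\[
\E\|\bchi_i\|^2\leq Cf_{i-1}+C\mu^2(1+a_{i-1}+f_{i-1}).
\]
By~\eqref{eq:crude} and~\eqref{eq:ss}, the limit superior of the right side is $O(\mu^{1+\varepsilon})$, which is $O(\eta_k^2)$. Finally, \eqref{eq:index} gives $|\bn_j|\leq1+C|x_j|/\eta_k$, and $\lceil\log_2(n+1)\rceil\leq n$ for integers $n\geq0$. Therefore $R_{k,i}\leq C\big(1+(\E\|\bchi_i\|^2)^{1/2}/\eta_k\big)$, whose limit superior is $O(1)$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{sayed}
A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol.~7, no.~4--5, pp.~311--801, 2014.

\bibitem{subspace}
R.~Nassif, S.~Vlaski, and A.~H. Sayed, ``Adaptation and learning over networks under subspace constraints---Part~I: Stability analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:1905.08750.

\bibitem{choco}
A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. ICML}, 2019. arXiv:1902.00340.

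\bibitem{actc}
M.~Carpentiero, V.~Matta, and A.~H. Sayed, ``Distributed adaptive learning under communication constraints,'' \emph{IEEE Open J. Signal Process.}, vol.~5, 2024. arXiv:2112.02129.

\bibitem{quant}
R.~Nassif, S.~Vlaski, M.~Carpentiero, V.~Matta, M.~Antonini, and A.~H. Sayed, ``Quantization for decentralized learning under subspace constraints,'' \emph{IEEE Trans. Signal Process.}, vol.~71, 2023. arXiv:2209.07821.

\bibitem{stich}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{karimireddy}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.

\bibitem{tight}
D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut, ``Tight analyses of first-order methods with error feedback,'' in \emph{Proc. NeurIPS}, 2025. arXiv:2506.05271.

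\bibitem{tight2}
D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.

\bibitem{def}
R.~Nassif, S.~Vlaski, M.~Carpentiero, V.~Matta, and A.~H. Sayed, ``Differential error feedback for communication-efficient decentralized learning,'' arXiv:2406.18418, June 2024.

\bibitem{ced}
S.~A. Alghunaim and K.~Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.

\bibitem{bc}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{anq}
N.~Michelusi, G.~Scutari, and C.-S. Lee, ``Finite-bit quantization for distributed algorithms with linear convergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~11, 2022.

\end{thebibliography}
\end{document}
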